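# A scaled BFGS method with optimal iteration complexity for convex functions of bounded radial curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule is given for selecting the two parameters of the scaled BFGS update. One parameter keeps the change of the determinant within fixed limits. The other shrinks the old matrix slightly when progress is slow. The method is analyzed for convex functions of $n$ variables that have bounded subgradients on the initial level set and whose relative curvature along rays from a minimizer is at most $\kappa$. The curvature condition holds for convex polynomials, for $\ell_p$ regression with $p\ge2$ and for all norms, with $\kappa$ independent of the dimension and of the data. Under any Wolfe line search, accuracy $\varepsilon$ is reached in $O\big((n/\ln(2n)+\kappa n^{1/q})\ln(n\Omega/\varepsilon)\big)$ iterations. Here $q\ge2$ is a fixed integer chosen by the user, and $\Omega$ measures the initial distance and the size of the subgradients. No condition number appears. For $7\le\kappa\le n^a$ with $a<1-1/q$, and for $\varepsilon$ below a fixed negative power of $n$, this number of line searches is optimal up to a constant among deterministic methods, even if they receive the function and its gradient on the whole of every search line. If the Hessian is positive definite at the minimizer and Lipschitz continuous nearby, the scaling stops after finitely many iterations, and with the usual preference for unit steps the convergence is superlinear.

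**Keywords:** Unconstrained optimization · Scaled BFGS method · Wolfe line search · Iteration complexity · Lower bounds

Mathematics Subject Classification (2020) 90C53 · 90C25 · 90C60

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ is convex and attains its least value $f^*$ at a point $x^*$. Let $g_k$ be the gradient of $f$ at $x_k$, or a subgradient if $f$ is not differentiable there. Given a positive definite matrix $B_k=H_k^{-1}$, a quasi-Newton method sets

$$d_k=-H_kg_k,\qquad x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

The stepsize $\alpha_k>0$ is required to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\sigma\alpha_kg_k^Td_k, \tag{1.3}$$

$$g_{k+1}^Td_k\ge\rho\, g_k^Td_k, \tag{1.4}$$

with $0<\sigma<\rho<1$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the two-parameter scaled BFGS update studied by Andrei [3] is

$$B_{k+1}=\delta_k\left[B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\right]+\gamma_k\frac{y_ky_k^T}{y_k^Ts_k},\qquad \delta_k,\gamma_k>0. \tag{1.5}$$

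The standard BFGS method has $\delta_k=\gamma_k=1$.

Many other choices have been proposed. Oren and Luenberger [19] selected $\delta_k$ to improve the conditioning on quadratic functions, and this approach was analyzed further by Nocedal and Yuan [18] and Al-Baali [1]. Biggs [4] and Yuan [26] obtained $\gamma_k$ from interpolation conditions, while Cheng and Li [6] used a spectral quotient. Andrei [3] chose $\gamma_k$ to limit the large eigenvalues and $\delta_k$ to keep the trace equal to $n$.

A main purpose of scaling is to protect the method from ill-conditioning, and the evidence that it does so is largely numerical. The convergence theorem of [3] assumes bounds on the parameters and gives no rate. That paper ends with two suggestions: to select the parameters by means of the determinant, and to scale only at some of the iterations.

Explicit rates are now known for the standard method. Jin, Jiang and Mokhtari [11] and Rodomanov [22] treated smooth strongly convex functions, and Jin and Mokhtari [12] treated strongly self-concordant functions. For smooth convex functions with bounded level sets, Ding, Jin, Yang and Zhou [8] proved the rate $O(1/k)$. Under the Polyak–Łojasiewicz inequality they obtained a linear rate that depends on a condition number. Tyurin et al. [24] report an $O(\varepsilon^{-1/2})$ bound, independent of the conditioning of the data, for a class of linear predictor objectives. A linear rate at a singular minimizer was proved in [13] for powers of a Euclidean residual.

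On nonsmooth functions, Lewis and Overton [14] observed linear convergence in experiments, and Guo and Lewis [9] proved convergence for the Euclidean norm. The work closest to ours is that of Xie [25]. By following the quantity $(x_k-x^*)^TB_k(x_k-x^*)$, he proved convergence of the standard method for all norms and for other convex functions that are regular along rays from $x^*$. Those convergence theorems are stated without a rate.

In this paper we ask how good a guarantee can be obtained by choosing $\delta_k$ and $\gamma_k$. We follow both suggestions of [3]. The functions considered have *radial curvature* at most $\kappa$. This condition, defined in Section 3, concerns only the restrictions of $f$ to rays from $x^*$. It permits singular Hessians, kinks that lie along those rays, and level sets whose shape changes without limit as $x^*$ is approached.

For fixed $\kappa\ge7$, normalized problems and sufficiently small $\varepsilon$, we prove that the number of line searches needed by the best deterministic method is

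$$\Theta\left(\frac{n}{\ln n}\,\ln\frac1\varepsilon\right), \tag{1.6}$$

and that a scaled BFGS method attains it with any Wolfe line search. To our knowledge, both bounds in (1.6) are new, and no method of the form (1.2)–(1.5) was previously known to be optimal on a class of this kind. We count line searches in exact arithmetic. The evaluations made inside a line search are counted only for polynomials (Remark 5.1).

Section 2 presents the algorithm and Section 3 the class of functions. Section 4 analyzes one update. The complexity bound and the superlinear convergence are proved in Section 5. Section 6 contains the lower bound and some comparisons.

## 2. Selection of the two scaling parameters

Fix an integer $q\ge2$ and set

$$c=\sigma(1-\rho),\qquad M=8n^{1/q},\qquad \delta=M^{-1/(4n)}. \tag{2.1}$$

Since $\ln(8n)/(4n)\le(\ln8)/4<\ln2$, we have $1/2<\delta<1$. Define

$$\nu_k=g_k^TH_kg_k,\qquad \beta_k=\frac{y_k^Ts_k}{s_k^TB_ks_k}=\frac{y_k^Ts_k}{\alpha_k^2\nu_k}.$$

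The standard update multiplies the determinant by $\beta_k$. We use $\gamma_k$ to replace this factor by the nearest point of $[M^{-q},M]$:

$$\lambda_k=\min\{M,\max\{\beta_k,M^{-q}\}\},\qquad \gamma_k=\frac{\lambda_k}{\beta_k}. \tag{2.2}$$

The first two terms of the update are scaled only when the numbers $\nu_j$ have not kept up with a fixed geometric schedule:

$$\delta_k=\begin{cases}1,&\text{if }\ \min_{0\le j\le k}\nu_j\le\nu_0e^{-ck/M},\\ \delta,&\text{otherwise.}\end{cases} \tag{2.3}$$

The inverse of (1.5) is given by (see [3])

$$H_{k+1}=\frac1{\delta_k}\left[H_k-\frac{H_ky_ks_k^T+s_ky_k^TH_k}{y_k^Ts_k}+\left(\frac{\delta_k}{\gamma_k}+\frac{y_k^TH_ky_k}{y_k^Ts_k}\right)\frac{s_ks_k^T}{y_k^Ts_k}\right]. \tag{2.4}$$

---

**Determinant controlled scaled BFGS algorithm – DCBFGS**

1. Select $x_0$, a symmetric positive definite $H_0$, and the constants $\sigma,\rho,q$. Evaluate $g_0$ and put $k=0$.
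2. If $g_k=0$, stop. Otherwise put $d_k=-H_kg_k$ and $\nu_k=-g_k^Td_k$.
3. Find any $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ and $g_{k+1}$ satisfy (1.3) and (1.4).
4. Obtain $\gamma_k$ from (2.2) and $\delta_k$ from (2.3).
5. Obtain $H_{k+1}$ from (2.4), increase $k$ by one and return to step 2.

---

Apart from the line search, an iteration costs $O(n^2)$ operations. The rule uses neither $\kappa$, nor $f^*$, nor the required accuracy. The numbers $\nu_k$ and $\beta_k$ are unchanged by an affine change of variables when $B_0$ is transformed accordingly, so the algorithm is affine invariant.

The ingredients of the rule have precedents. Thresholds on $\beta_k$ occur in the damped updates of Powell [21] and Al-Baali [2], which change the direction of $y_k$. Growth of the determinant by a prescribed factor underlies Shor's space dilation methods [23]. A constant $\delta<1$ acts like the forgetting factor of recursive least squares.

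We write

$$\Delta_k=f(x_k)-f^*,\qquad r_k=\frac{\Delta_k-\Delta_{k+1}}{\Delta_k},\qquad \pi_k=-g_k^Ts_k=\alpha_k\nu_k.$$

**Proposition 2.1.** *The matrices generated by DCBFGS are positive definite, and*

$$\det B_{k+1}=\delta_k^{\,n-1}\lambda_k\det B_k, \tag{2.5}$$

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+\frac{M\|y_k\|^2}{c^2\nu_k}, \tag{2.6}$$

$$\beta_k\ge\frac{c\,\nu_k}{r_k\Delta_k}. \tag{2.7}$$

*Proof* The Wolfe conditions give

$$\sigma\pi_k\le r_k\Delta_k,\qquad y_k^Ts_k\ge(1-\rho)\pi_k>0. \tag{2.8}$$

The matrix in brackets in (1.5) equals $P_k=B_k-g_kg_k^T/\nu_k$. It is positive semidefinite and its kernel is spanned by $s_k$. Since $y_k^Ts_k>0$, the matrix $B_{k+1}$ is positive definite.

The determinant formula for (1.5) is $\det B_{k+1}=\delta_k^{n-1}\gamma_k\beta_k\det B_k$ (see [3, (5.7)]), which is (2.5). Next, $\beta_k=\nu_k\,y_k^Ts_k/\pi_k^2$, so (2.8) implies (2.7). Finally,

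$$\frac{\gamma_k}{y_k^Ts_k}=\frac{\lambda_k\pi_k^2}{\nu_k(y_k^Ts_k)^2}\le\frac{M}{(1-\rho)^2\nu_k},$$

and $\delta_k\operatorname{tr}P_k\le\operatorname{tr}B_k$. This gives (2.6). ■

## 3. Functions of bounded radial curvature

Let $\kappa\ge1$. We say that $f$ has *radial curvature at most $\kappa$* on a set $S$, with respect to the minimizer $x^*$, if

$$f(x+hz)+f(x-hz)-2f(x)\le\kappa h^2\,(f(x)-f^*),\qquad z=x-x^*, \tag{3.1}$$

for all $x\in S$ and all $0<h\le\kappa^{-1/2}$. The condition is affine invariant, and it remains true when $\kappa$ is increased. It plays the role of the inward model condition of Xie [25], with one constant for all levels of $f$.

**Proposition 3.1.** *Let $f$ be convex with minimizer $x^*$. Then (3.1) holds on $R^n$ in each of the following cases.*

*(a) $f$ is a polynomial of degree $m\ge2$, and $\kappa=16m^4$.*

*(b) $f(x)=\sum_i|a_i^Tx-b_i|^p$ with $p\ge2$, and $\kappa=256p^2$.*

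*(c) $f(x)=f^*+\sum_if_i(x-x^*)$, where each $f_i$ is nonnegative and positively homogeneous of a degree in $[1,m]$, and $\kappa=16m^2$.*

*(d) $f$ is twice continuously differentiable, $A\preceq\nabla^2f(x)\preceq\kappa_0A$ for all $x$ and some positive definite $A$, and $\kappa=2\kappa_0$.*

*Moreover, if $f$ is quadratic on each of finitely many closed polyhedra covering $R^n$, and $x^*$ is its only minimizer, then (3.1) holds with $\kappa=2$ on $\{f\le f^*+\eta\}$ for some $\eta>0$.*

*Proof* Put $\phi(t)=f(x^*+tz)-f^*$. This function is nonnegative and nondecreasing for $t\ge0$. Suppose first that

$$t^2\phi''(t)\le\kappa_0\phi(t)\qquad(t>0) \tag{3.2}$$

with $\kappa_0\ge1$. Let $h\le(16\kappa_0)^{-1/2}\le1/4$, and let $D$ be the left side of (3.1). Since $\phi(1+h)\le2\phi(1)+D$,

$$D\le h^2\max_{|t-1|\le h}\phi''(t)\le2\kappa_0h^2\phi(1+h)\le4\kappa_0h^2\phi(1)+D/8.$$

Thus (3.2) implies (3.1) with $\kappa=16\kappa_0$.

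(a) By Markov's inequality, a polynomial of degree at most $m$ with values in $[0,V]$ on an interval of length $t$ has a derivative bounded by $m^2V/t$ there. Applying this to $\phi$ and then to $\phi'$ on $[0,t]$ gives (3.2) with $\kappa_0=m^4$.

(b) Here $\phi'(0)=0$, so $\phi(t)=t^2\int_0^1u\,\phi''(t-ut)\,du$. The function $\phi''$ is a nonnegative combination of terms $|l(t)|^{p-2}$ with $l$ affine. Hence (3.2) holds with $\kappa_0=16p^2$ provided that

$$\int_0^1u\,|1+u\xi|^{p-2}du\ge\frac1{16p^2}\qquad\text{for all real }\xi.$$

For $|\xi|\le4$ the integral is at least $\int_0^{1/4}u(1-4u)^{p-2}du=1/(16p(p-1))$. For $|\xi|>4$ it is at least $\int_{1/2}^1u\,du=3/8$.

(c) Each term of $\phi$ satisfies (3.2) with $\kappa_0=m^2$.

(d) We have $D\le\kappa_0h^2z^TAz$ and $\phi(1)\ge z^TAz/2$.

For the last statement, take a ball centered at $x^*$ that meets only polyhedra containing $x^*$. Along each radius of this ball, $\phi(t)=ut+vt^2$ with $u,v\ge0$. For $x$ in the concentric ball of half the radius, this gives $D=2vh^2\le2h^2\phi(1)$. The smaller ball contains $\{f\le f^*+\eta\}$ for some $\eta>0$. ■

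Case (c) contains all norms and the function $u^2+|v|$ studied in [9, 25]. The last statement applies, for example, to least squares problems with an $\ell_1$ penalty and a unique solution.

## 4. Analysis of the scaled update

Assume that (3.1) holds on the level set $S=\{x:f(x)\le f(x_0)\}$, which contains all the iterates. Put

$$z_k=x_k-x^*,\qquad K=\left(2\sqrt\kappa+1/\sigma\right)^2.$$

The first proposition is a quantitative form of the radial secant estimate of Xie [25, Section 3.2]. The factor $\Delta_k$ on its right side is needed for a linear rate.

**Proposition 4.1.** *At every iteration,*

$$(y_k^Tz_{k+1})^2\le K\Delta_k\,y_k^Ts_k. \tag{4.1}$$

*Proof* Let $0<h\le\kappa^{-1/2}$ and $w=\pm hz_{k+1}$. By convexity,

$$f(x_{k+1}+w)\ge f(x_{k+1})+g_{k+1}^Tw,$$

$$f(x_{k+1}-w)\ge f(x_k)+g_k^T(s_k-w)\ge f(x_{k+1})-y_k^Ts_k-g_k^Tw.$$

Adding these inequalities and using (3.1) and $\Delta_{k+1}\le\Delta_k$, we obtain

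$$h\,|y_k^Tz_{k+1}|\le y_k^Ts_k+\kappa h^2\Delta_k. \tag{4.2}$$

If $y_k^Ts_k\le\Delta_k$, we may take $h^2=y_k^Ts_k/(\kappa\Delta_k)$. This gives (4.1) with $4\kappa$ in place of $K$.

Now let $y_k^Ts_k>\Delta_k$ and take $h=\kappa^{-1/2}$. For $j=k,k+1$, convexity and (3.1) give

$$0\le h\,g_j^Tz_j\le f(x_j+hz_j)-f(x_j)\le\Delta_j+f(x_j)-f(x_j-hz_j)\le2\Delta_k.$$

Also $\pi_k\le\Delta_k/\sigma$ by (2.8). Since $y_k^Tz_{k+1}=g_{k+1}^Tz_{k+1}-g_k^Tz_k+\pi_k$, it follows that $(y_k^Tz_{k+1})^2\le K\Delta_k^2\le K\Delta_k\,y_k^Ts_k$. ■

Define

$$E_k=z_k^TB_kz_k,\qquad \tau_k=\frac{\Delta_k^2}{\nu_k},\qquad b=\frac{K}{cn}.$$

**Proposition 4.2.** *At every iteration, $\tau_k\le E_k$ and*

$$E_{k+1}\le\delta_k(E_k-\tau_k)+K\Delta_k+b\,r_kE_k. \tag{4.3}$$

*Proof* Convexity and the Cauchy–Schwarz inequality give $\Delta_k^2\le(g_k^Tz_k)^2\le\nu_kE_k$, so $\tau_k\le E_k$. Since $P_ks_k=0$, we have $z_{k+1}^TP_kz_{k+1}=z_k^TP_kz_k$. Therefore

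$$E_{k+1}=\delta_k\left(E_k-\frac{(g_k^Tz_k)^2}{\nu_k}\right)+\gamma_k\frac{(y_k^Tz_{k+1})^2}{y_k^Ts_k}.$$

For $\delta_k=\gamma_k=1$ this is the identity in [25, Lemma 2]. By Proposition 4.1, the last term is at most $\gamma_kK\Delta_k$. From (2.2), (2.7) and $M^{-q}\le1/n$,

$$\gamma_k\le1+\frac1{n\beta_k}\le1+\frac{r_k\Delta_k}{cn\,\nu_k}.$$

Hence $\gamma_kK\Delta_k\le K\Delta_k+br_k\tau_k$, and (4.3) follows. ■

Each part of the rule has its own task. The factor $\delta$ removes from $E_k$ the curvature collected at higher levels of $f$. The lower limit in (2.2) restricts the loss in the determinant while this is being done. The upper limit controls the trace, even when the gradient jumps.

## 5. Convergence analysis

We combine (4.3) with a comparison of trace and determinant, in the manner of Powell [20]. The proof shows that, in a long run that has not reached the required accuracy, most iterations have $\lambda_k=M$. The determinant would then become larger than the trace allows.

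**Theorem 5.1.** *Let $f:R^n\to R$ be convex, with radial curvature at most $\kappa$ on $S=\{x:f(x)\le f(x_0)\}$ with respect to a minimizer $x^*$. Suppose that*

$$\Omega=(x_0-x^*)^TB_0(x_0-x^*)+\sup\{g^TH_0g:\ g\in\partial f(x),\ x\in S\}$$

*is finite, as it is when $S$ is bounded. There is a constant $C$, depending only on $\sigma$, $\rho$ and $q$, such that every iterate $x_N$ of DCBFGS with $f(x_N)-f^*>\varepsilon>0$ satisfies*

$$N\le C\left(\frac n{\ln(2n)}+\kappa n^{1/q}\right)\ln\frac{n\Omega}\varepsilon. \tag{5.1}$$

*Proof* By affine invariance we may assume $B_0=I$. The constants implied by $O(\cdot)$ in this proof depend only on $\sigma,\rho,q$. In particular $9\le K=O(\kappa)$. We have

$$E_0\le\Omega,\qquad\nu_0\le\Omega,\qquad\|y_k\|^2\le4\Omega,\qquad\varepsilon<\Delta_0\le\|g_0\|\,\|z_0\|\le\Omega/2.$$

The case $N=0$ is therefore trivial. For $N\ge1$ put

$$L=\ln(\Omega/\varepsilon)\ge\ln2,\qquad X=\ln(KN)+(b+2)L.$$

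Since $r_k\le\ln(\Delta_k/\Delta_{k+1})$,

$$\sum_{k<N}r_k\le L. \tag{5.2}$$

*1) An upper bound for the determinant.* By (4.3), $E_{k+1}\le(1+br_k)E_k+K\Omega$. With (5.2) this gives $E_k\le KN\Omega e^{bL}$ for $k<N$. Since $\nu_k\ge\Delta_k^2/E_k$,

$$\nu_k\ge\Omega e^{-X}\qquad(k<N). \tag{5.3}$$

Now (2.6), $M\le8n$ and $N\le e^X$ give

$$\frac{\operatorname{tr}B_N}n\le1+\frac{32Ne^X}{c^2}\le\frac{33e^{2X}}{c^2}.$$

By the inequality between the arithmetic and geometric means,

$$\ln\det B_N\le n\left(2X+\ln(33/c^2)\right)=O(nX). \tag{5.4}$$

*2) Three sets of exceptional iterations.* Let $\Lambda=16(q+1)K$ and define

$$I_1=\{k<N:\delta_k=1\},$$

$$I_2=\{k<N:\delta_k=\delta,\ \tau_k\ge\Lambda\Delta_k\},$$

$$I_3=\{k<N:r_k\ge c/(\Lambda M)\}.$$

If $k\in I_1$, then (2.3) and (5.3) give $e^{-X}\le e^{-ck/M}$. From this and from (5.2),

$$|I_1|\le1+\frac{MX}c,\qquad|I_3|\le\frac{\Lambda ML}c. \tag{5.5}$$

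To estimate $|I_2|$, put

$$\theta=\ln\frac1\delta=\frac{\ln M}{4n},\qquad W=\frac{\delta\Lambda}{1-\delta}\ge1,\qquad U_k=E_k+W\Delta_k.$$

For every $k<N$, (4.3) and $\Delta_{k+1}\le\Delta_k$ give

$$U_{k+1}\le(1+K/W+br_k)\,U_k.$$

For $k\in I_2$ the identity $W-\delta\Lambda=\delta W$ shows that $\delta(E_k-\tau_k)+W\Delta_k\le\delta U_k$. For these $k$, therefore,

$$U_{k+1}\le(\delta+K/W+br_k)\,U_k.$$

Since $\delta>1/2$ and $1-\delta\le\theta$, we have $K/(\delta W)\le4K\theta/\Lambda$. Taking logarithms and summing over $k<N$, we find

$$\ln\frac{U_N}{U_0}\le-\theta|I_2|+\frac{4K\theta}\Lambda N+2bL.$$

On the other hand, $U_N\ge W\varepsilon$ and $U_0\le2W\Omega$. Consequently

$$|I_2|\le\frac{4K}\Lambda N+\frac{(2b+1)L+\ln2}\theta\le\frac N{4(q+1)}+\frac{8nX}{\ln M}. \tag{5.6}$$

*3) A lower bound for the determinant.* Let $k<N$ lie in none of the three sets. Then $\tau_k<\Lambda\Delta_k$, which means $\nu_k/\Delta_k>1/\Lambda$, and $r_k<c/(\Lambda M)$. By (2.7), $\beta_k>M$, so $\lambda_k=M$.

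At the other iterations $\lambda_k\ge M^{-q}$, and $\delta_k^{n-1}\ge M^{-1/4}$ always. Thus (2.5) gives

$$\frac{\ln\det B_N}{\ln M}\ge\frac34N-(q+1)\left(|I_1|+|I_2|+|I_3|\right). \tag{5.7}$$

*4) Comparison of the two bounds.* Write $A=n/\ln(2n)$. Since $\ln M\ge\ln(2n)/q$ and $M\le8\sqrt n$, both $n/\ln M$ and $M$ are $O(A)$. Substituting (5.4)–(5.6) into (5.7) yields

$$N/2=O(AX+KML).$$

Since $Ab=O(\kappa)$, there is a constant $C_1\ge1$ such that

$$N\le C_1A\ln(KN)+C_1\left(A+\kappa n^{1/q}\right)L.$$

The inequality $\ln t\le\ln t_0+t/t_0$, valid for $t,t_0>0$, gives

$$C_1A\ln N\le C_1A\ln(2C_1A)+N/2=O(n)+N/2,\qquad A\ln K\le n+K.$$

As $L\ge\ln2$, we conclude that $N=O\big(n+(A+\kappa n^{1/q})L\big)$. Finally $n=A\ln(2n)\le A\ln(n\Omega/\varepsilon)$, and (5.1) follows. ■

**Remark 5.1.** The restriction of a polynomial of degree $m$ to a line is determined by $m+1$ values, and a Wolfe step can then be found without further evaluations of $f$. Hence, for convex polynomials of any fixed degree with bounded level sets, the total number of function and gradient evaluations is $O\big(n\ln(n\Omega/\varepsilon)/\ln(2n)\big)$. This holds however degenerate the minimizer is.

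**Remark 5.2.** At a point where $f$ is not differentiable, a positive Wolfe step may fail to exist. The upper limit in (2.2) allows the algorithm to continue. The third term of (1.5) equals $\lambda_k\nu_ky_ky_k^T/(y_k^Td_k)^2$, which is also defined for $\alpha_k=0$ if we then take $\lambda_k=M$.

A step $\alpha_k\ge0$ satisfying (1.3) and (1.4) always exists. Take the least $\alpha\ge0$ at which the right derivative of $f(x_k+\alpha d_k)$ is at least $\rho g_k^Td_k$, together with a subgradient attaining that derivative. If $\alpha_k=0$, then (2.5) and (2.6) still hold. Letting $h\to0$ in (4.2) gives $y_k^Tz_{k+1}=0$, so (4.3) holds too. Since such an iteration has $\lambda_k=M$, Theorem 5.1 remains valid with these iterations counted.

We next show that the scaling does not disturb the local behavior of the standard method.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, suppose that $\nabla^2f$ exists and is Lipschitz continuous near $x^*$, and that $\nabla^2f(x^*)$ is positive definite. Then, in any infinite run of DCBFGS, $\delta_k=\gamma_k=1$ for all large $k$. If in addition $\sigma<1/2$ and $\alpha_k=1$ is chosen whenever it satisfies (1.3) and (1.4), then $x_k\to x^*$ Q-superlinearly.*

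*Proof* Choose coordinates in which $\nabla^2f(x^*)=I$. In this proof the implied constants may depend on $f$ and on the run. By Theorem 5.1, $\Delta_k\to0$ geometrically. By convexity and positive definiteness, so does $e_k=\max\{\|z_k\|,\|z_{k+1}\|\}$. For large $k$ we have $\|y_k-s_k\|=O(e_k)\|s_k\|$, and hence

$$m_k=\frac{y_k^Ts_k}{\|s_k\|^2}=1+O(e_k),\qquad\bar m_k=\frac{\|y_k\|^2}{y_k^Ts_k}=1+O(e_k).$$

Let $\vartheta_k$ be the angle between $s_k$ and $-g_k$. Then

$$t_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}=\frac{m_k}{\beta_k\cos^2\vartheta_k}.$$

We use the function $\psi_k=\operatorname{tr}B_k-\ln\det B_k>0$ of Byrd and Nocedal [5]. Put $w_k=-(n-1)\ln\delta_k$, so that $0\le w_k\le\frac14\ln M$. From (1.5) and (2.5),

$$\psi_{k+1}-\psi_k\le-t_k+\gamma_k\bar m_k-\ln\lambda_k+w_k. \tag{5.8}$$

For large $k$ there are three cases.

- If $\beta_k>M$, the right side of (5.8) is at most $\bar m_k-\frac34\ln M$. This is at most $-\frac14\ln M$, because $\frac12\ln M\ge\frac12\ln8>1$.
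- If $\beta_k<M^{-q}$, the right side is at most
$$-\frac{m_k-M^{-q}\bar m_k}{\beta_k}+\left(q+\tfrac14\right)\ln M\le-\tfrac12M^q+\left(q+\tfrac14\right)\ln M\le-\tfrac14\ln M,$$
because $M^q\ge64$.
- Otherwise $\gamma_k=1$ and $\lambda_k=\beta_k$. Since $\ln t_k-t_k\le-1$,
$$\psi_{k+1}-\psi_k\le\ln\cos^2\vartheta_k+w_k+O(e_k). \tag{5.9}$$

Call $k$ *good* if the third case occurs and $\cos^2\vartheta_k\ge M^{-1/2}$. Up to summable errors, a good iteration increases $\psi$ by at most $\frac14\ln M$, and any other iteration decreases it by at least this amount. Therefore at least $k/2-O(1)$ of the first $k$ iterations are good.

From $\pi_k^2=\|g_k\|^2\cos^2\vartheta_k\;y_k^Ts_k/m_k$ and (2.8) we obtain

$$r_k\Delta_k\ge c\,\|g_k\|^2\cos^2\vartheta_k/m_k.$$

Since $\|g_k\|^2/\Delta_k\to2$, every large good index has $r_k\ge c/\sqrt M$. By (2.7), a good index also has $\nu_k\le M\Delta_k/c$. Applying this at the last good index not exceeding $k$ gives

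$$\min_{j\le k}\nu_j=O\left(e^{-ck/(2\sqrt M)}\right).$$

Because $2\sqrt M<M$, rule (2.3) selects $\delta_k=1$ for all large $k$. Then $w_k=0$, so the increases of $\psi$ allowed by (5.9) are summable. The first two cases can therefore occur only finitely often, and $\gamma_k=1$ for all large $k$.

From some index on, the method is standard BFGS with $\sum_k\|y_k-s_k\|/\|s_k\|<\infty$. Under this condition, $\|(B_k-I)s_k\|/\|s_k\|\to0$ by [5, Theorem 3.2]. By the theorem of Dennis and Moré [7, Theorem 6.4], this limit and $\sigma<1/2$ imply that the unit step satisfies the Wolfe conditions for all large $k$, and that the convergence with unit steps is Q-superlinear. ■

## 6. A lower bound and comparisons

Let $\mathcal F_n(\kappa)$ be the class of differentiable convex functions on $R^n$ such that the set $S=\{f\le f(0)\}$ lies in the unit ball, $\|\nabla f\|\le1$ on $S$, and the radial curvature on $S$ is at most $\kappa$.

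A *line method* is a deterministic procedure that selects lines in $R^n$ one after another. After each selection it is told $f$ and $\nabla f$ at every point of that line. It reaches accuracy $\varepsilon$ when a selected line contains a point with $f-f^*\le\varepsilon$. Its memory and arithmetic are unrestricted. This model contains all deterministic first-order methods, with or without line searches.

We construct a function that presents a new quadratic problem each time the distance to the minimizer is divided by a fixed power of $n$. Each of these problems is hidden by the resisting oracle technique of Nemirovsky [15], using the tridiagonal matrix familiar from Nesterov's lower bounds [17]. The new step is to nest the problems so that the inner ones are invisible from outside, while the radial curvature stays below an absolute constant.

Let $n\ge4$. Let $T$ be the tridiagonal matrix of order $n$ with $2$ on the diagonal and $-1$ next to it. Then

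$$n^{-2}I\preceq T\preceq4I,\qquad T^{-1}(1,0,\dots,0)^T=\frac1{n+1}(n,n-1,\dots,1)^T. \tag{6.1}$$

Let $\chi(u)$ be a smooth nonincreasing function of $\|u\|$, equal to $1$ for $\|u\|\le1/2$ and to $0$ for $\|u\|\ge1$. It can be chosen with $\|\nabla\chi\|\le C_0$ and $\|\nabla^2\chi\|\le C_0$ (operator norm), where $C_0\ge1$ is an absolute constant. Define

$$\mu_j=(4n^2)^j,\qquad R_1=1,\qquad R_j'=\frac{R_j}{120C_0n^4},\qquad R_{j+1}=\frac{R_j'}{4n^2}.$$

Start with $f_0(x)=\|x\|^2/2$, $\bar x_0=0$ and $Q_0=I$. For $j\ge1$, given an orthogonal matrix $V_j$ with columns $v_{j,1},\dots,v_{j,n}$, set

$$Q_j=\mu_jV_jTV_j^T,\qquad A_j=Q_j-Q_{j-1},\qquad b_j=\frac{\mu_jR_j'}{2n}v_{j,1},\qquad\bar x_j=\bar x_{j-1}+Q_j^{-1}b_j.$$

By (6.1), $Q_j\succeq4\mu_{j-1}I\succeq Q_{j-1}$, so $0\preceq A_j\preceq4\mu_jI$.

Let $\eta_j$ be the Huber function with threshold $a_j=2\sqrt{\mu_j}R_j'$. Thus $\eta_j(t)=t^2/2$ for $0\le t\le a_j$, and $\eta_j(t)=a_jt-a_j^2/2$ for $t\ge a_j$. With $u=x-\bar x_{j-1}$, define

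$$\Phi_j(x)=\eta_j\big(\|A_j^{1/2}u\|\big)-b_j^Tu,\qquad\chi_j(x)=\chi(u/R_j),\qquad f_j=f_{j-1}+\chi_j\Phi_j. \tag{6.2}$$

Let $D_j$ and $D_j'$ be the closed balls with center $\bar x_{j-1}$ and radii $R_j$ and $R_j'$. From (6.1),

$$\|\bar x_j-\bar x_{j-1}\|\le\frac{R_j'}2,\qquad v_{j,n}^T(\bar x_j-\bar x_{j-1})=\frac{R_j'}{2n(n+1)}>R_{j+1}. \tag{6.3}$$

In particular, $D_{j+1}\subset D_j'\subset D_j$.

**Proposition 6.1.** *For every $J\ge1$ and all orthogonal $V_1,\dots,V_J$, the function $f=f_J$ belongs to $\mathcal F_n(7)$. It has a Lipschitz continuous gradient, it is strongly convex with modulus $1/2$, and its minimizer is $\bar x_J$. For $j\le J$ it coincides with $f_j$ outside $D_{j+1}$.*

*Proof* The last statement holds because $\chi_i$ vanishes outside $D_i$. The Lipschitz continuity of $\nabla f$ is clear from (6.2).

On $D_j'$ we have $\chi_j=1$ and $\|A_j^{1/2}u\|\le a_j$. By induction, $f_j$ equals a constant plus $\frac12(x-\bar x_j)^TQ_j(x-\bar x_j)$ on $D_j'$. Hence $\nabla f(\bar x_J)=0$.

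*1) Convexity.* Restrict all functions to a line $x+tv$ with $\|v\|=1$. Primes on functions denote derivatives in $t$, and second derivatives exist almost everywhere. The function $\Phi_j$ is convex, $\|\nabla\Phi_j\|\le5\mu_jR_j'$, and $|\Phi_j|\le5\mu_jR_j'R_j$ on $D_j$. Therefore

$$\left|(\chi_j\Phi_j)''-\chi_j\Phi_j''\right|\le\frac{15C_0\mu_jR_j'}{R_j}=\frac{\mu_{j-1}}{2n^2}\le\frac12v^TQ_{j-1}v. \tag{6.4}$$

The left side vanishes outside $D_j\setminus D_j'$, and these sets are disjoint for different $j$. Put

$$\omega(t)=1+\sum_{j=1}^J\chi_j\Phi_j''\ge1.$$

On $D_j$ we have $\omega\ge1+\sum_{i<j}v^TA_iv=v^TQ_{j-1}v$. Thus (6.4) gives

$$\tfrac12\,\omega\le f''\le\tfrac32\,\omega. \tag{6.5}$$

This proves the strong convexity, and hence $x^*=\bar x_J$.

*2) Radial curvature.* Consider a ray $x^*+tv$, $t\ge0$. We claim that $\omega$ is nonincreasing along it.

The ray starts in $D_j'$ for every $j$. Its distance from $\bar x_{j-1}$ is convex in $t$, so this distance increases once it exceeds $R_j/2$. Hence $\chi_j$ is nonincreasing along the ray.

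Next put $\xi=A_j^{1/2}(x^*-\bar x_{j-1})$ and $\zeta=A_j^{1/2}v$, so that $\|\xi\|\le a_j$. On the initial interval where $\|\xi+t\zeta\|\le a_j$, we have $\Phi_j''=\|\zeta\|^2$. Beyond that interval $\|\xi+t\zeta\|$ increases, and

$$\Phi_j''=a_j\,\frac{\|\xi\|^2\|\zeta\|^2-(\xi^T\zeta)^2}{\|\xi+t\zeta\|^3}\le\|\zeta\|^2.$$

So $\Phi_j''$ is also nonnegative and nonincreasing, which proves the claim.

Let $\phi(t)=f(x^*+tv)-f^*$, $t>0$ and $0<h\le7^{-1/2}$. By (6.5) and the claim,

$$\phi(t+ht)+\phi(t-ht)-2\phi(t)\le\tfrac32h^2t^2\,\omega(t-ht),$$

$$\phi(t)\ge\int_0^{t-ht}(t-s)\,\phi''(s)\,ds\ge\tfrac14(1-h^2)\,t^2\,\omega(t-ht).$$

Since $6/(1-h^2)\le7$, condition (3.1) holds with $\kappa=7$.

*3) Normalization.* By (6.3), $0\notin D_2$, so $f(0)=f_1(0)=0$. For $\|x\|\ge1$ we have $f(x)=\|x\|^2/2$. Hence $S$ lies in the open unit ball. Let $\|x\|<1$ and $g=\nabla f(x)\ne0$, and put $w=g/\|g\|$. Since $\nabla f(w)=w$, the monotonicity of the gradient gives

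$$0\le(w-g)^T(w-x)=(1-\|g\|)(1-w^Tx).$$

Therefore $\|g\|\le1$. ■

**Theorem 6.1.** *There is an absolute constant $C'$ with the following property. Let $n\ge4$ and $0<\varepsilon\le n^{-C'}$. For every line method there is a function in $\mathcal F_n(7)$ on which the method needs more than*

$$\frac1{12C'}\,\frac n{\ln n}\,\ln\frac1\varepsilon$$

*lines to reach accuracy $\varepsilon$.*

*Proof* Let $n'=\lfloor(n-1)/3\rfloor\ge n/6$. We answer the method in $J$ stages of $n'$ lines each. At the start of stage $j$, the matrices $V_1,\dots,V_{j-1}$ are fixed. The columns of $V_j$ are chosen during the stage, beginning with an arbitrary unit vector $v_{j,1}$.

When the $i$-th line of the stage is selected, the first $3i-2$ columns are fixed. Write this line as $\bar x_{j-1}+u+tv$. Choose the next two orthonormal columns so that $u$ and $v$ lie in the span of the first $3i$ columns, and then choose column $3i+1$ as any unit vector orthogonal to them. This is possible because $3n'+1\le n$.

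Since $T$ is tridiagonal, $Q_ju$ and $Q_jv$ do not depend on the remaining columns. By (6.2), neither do the values of $f_j$ and $\nabla f_j$ on the line. We return these values. At the end of the stage we complete $V_j$ to an orthogonal matrix.

Every line of stage $j$ lies in the hyperplane through $\bar x_{j-1}$ orthogonal to $v_{j,n}$. By (6.3), it misses $D_{j+1}$. Proposition 6.1 now shows that all the answers are correct for the single function $f=f_J\in\mathcal F_n(7)$.

All $Jn'$ lines miss $D_{J+1}$, whose center is $x^*$. By strong convexity, at every point of these lines

$$f-f^*>\tfrac14R_{J+1}^2=\tfrac14\,(480C_0n^6)^{-2J}\ge n^{-C'J},$$

where $C'$ is chosen so that $n^{C'}\ge4(480C_0n^6)^2$ for all $n\ge4$. Take

$$J=\left\lfloor\frac{\ln(1/\varepsilon)}{C'\ln n}\right\rfloor\ge1.$$

Then $n^{-C'J}\ge\varepsilon$ and $Jn'\ge n\ln(1/\varepsilon)/(12C'\ln n)$. ■

**Theorem 6.2.** *Fix $0<a<1$ and an integer $q\ge2$ with $1/q<1-a$. Let $7\le\kappa\le n^a$ and $0<\varepsilon\le n^{-C'}$. The least number of lines with which a line method can guarantee accuracy $\varepsilon$ on $\mathcal F_n(\kappa)$ is of order $n\ln(1/\varepsilon)/\ln n$. DCBFGS with $x_0=0$ and $B_0=I$ attains this order under any Wolfe line search. The constants depend only on $a$, $q$, $\sigma$ and $\rho$.*

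*Proof* The lower bound follows from Theorem 6.1, because $\mathcal F_n(7)\subset\mathcal F_n(\kappa)$.

On $\mathcal F_n(\kappa)$, Wolfe steps always exist and $\Omega\le2$. DCBFGS uses one line to obtain $g_0$ and one line per iteration. Moreover, $\kappa n^{1/q}\le n^{a+1/q}=O(n/\ln n)$ and $\ln(2n/\varepsilon)=O(\ln(1/\varepsilon))$. The upper bound now follows from Theorem 5.1. ■

Table 1 compares the result with known guarantees for normalized problems. The methods in the third and fourth rows apply to all convex functions, and their unit of work is cheaper than a line search. For convex polynomials of fixed degree, Remark 5.1 makes the two units comparable. In that case, for $\varepsilon\le1/n$, the bound for DCBFGS is smaller than the cutting plane bound by a factor of order $\ln n$.

**Table 1.** Guarantees for reaching accuracy $\varepsilon$.

| Method | Functions | Bound | Unit counted |
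|---|---|---|---|
| Standard BFGS, $B_0=L_fI$ [8] | convex, $L_f$-Lipschitz gradient | $O(L_f/\varepsilon)$ | line searches |
| Standard BFGS [25] | norms and related classes | convergence | – |
| Ellipsoid method [16] | convex | $O(n^2\ln(1/\varepsilon))$ | evaluations |
| Cutting plane methods [10, 16] | convex | $O(n\ln(n/\varepsilon))$ | evaluations |
| DCBFGS | radial curvature at most a fixed $\kappa$ | $O(n\ln(n/\varepsilon)/\ln n)$ | line searches |

## 7. Conclusions

We selected one parameter of the scaled BFGS update from the determinant and applied the other only at iterations where progress is slow. On convex functions with bounded radial curvature and bounded subgradients on the initial level set, the resulting method converges linearly under any Wolfe line search. Its rate depends on the function only through $n$ and $\kappa$. In the range of Theorem 6.2, no deterministic method can improve the worst-case number of line searches by more than a constant factor. At a minimizer with a positive definite, locally Lipschitz Hessian, the method eventually becomes standard BFGS.

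The results do not cover convex functions with kinks that cross the rays from the minimizer. Xie [25] has shown that the standard method can fail on such functions. The constants in our bounds were not optimized, and no numerical experiments are reported. Two questions remain open: whether the lower bound holds for randomized methods, and whether the order (1.6) can be attained on the whole class when every function evaluation is counted.
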